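\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\eq}{\triangleq}
\newcommand{\x}{{\textbf{\textit{x}}}}
\newcommand{\z}{{\textbf{\textit{z}}}}
\renewcommand{\S}{{\mathcal{S}}}
\renewcommand{\L}{{\mathcal{L}}}
\newcommand{\N}{{\mathcal{N}}}
\newcommand{\Ex}{{\sf E}\,}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\begin{center}
{\Large\bf The Capacity of Almost Cover-Free $(s,\ell)$-Codes\\[4pt]
for $s\ge\ell^2$, up to a Logarithmic Factor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\textbf{Abstract.}\quad
A binary code is an almost cover-free $(s,\ell)$-code if, for almost every set of $s$ codewords,
their disjunction covers no conjunction of $\ell$ other codewords. Random coding shows that the
capacity $C(s,\ell)$ of such codes is at least
$$
C_0(s,\ell)=\frac{\log_2e}{\ell}\cdot\frac{s^s\ell^\ell}{(s+\ell)^{s+\ell}}.
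$$
The factor $1/\ell$ is the price of a union bound over all $\ell$-sets, and it is absent from the
known upper bound. We prove that for $\ell\ge2$ and $s\ge\ell^2$ every code pays this price, up to a
logarithmic factor:
$$
C_0(s,\ell)\le C(s,\ell)\le16\left(\ln\frac s\ell+2\right)C_0(s,\ell).
$$
Thus a gap of order $\ell$ is replaced by a gap of order $\log s$, which is smaller when $\ell$ is
large compared with $\log s$. For codes whose rows have density at most $1/q$, where $q\ge(s+2)^2$
is a prime power, we determine the capacity within a factor of $8$ for all $s\ge\ell\ge1$.
The proofs rest on a resampling procedure which makes $s$ codewords cover a random conjunction while
keeping them exactly independent and uniformly distributed.

\medskip
{\sl Index terms}.\quad {\sf Almost cover-free codes, capacity, converse bounds, random coding bounds,
nonadaptive search of supersets, key distribution patterns.}

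\section{Statement of Problem and Results}

\subsection{Notations and Definitions}
We write $\eq$ for equality by definition, $[n]\eq\{1,\dots,n\}$ and $[y]^+\eq\max\{y,0\}$.
The symbol $\log$ stands for $\log_2$, and $h(y)\eq-y\log y-(1-y)\log(1-y)$, with the conventions
$0\log0=0$ and $0^0=1$.

A {\em code} of length $N$ and size $t$ is a binary $N\times t$ matrix $X=\|x_i(j)\|$. It is an
{\em $(N,R)$-code} if $t=\lceil2^{RN}\rceil$. The columns $\x(1),\dots,\x(t)$ are the {\em codewords}.
We identify a codeword with its support in $[N]$, so that disjunctions become unions and conjunctions
become intersections. The {\em density} of the $i$-th row is
$$
p_i\eq\frac1t\sum_{j=1}^tx_i(j),\qquad i\in[N].
$$

\subsection{Almost Cover-Free Codes}
The next two definitions are due to D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite{dvps}.

\textbf{Definition 1.}\quad For an $s$-set $\S\subset[t]$, let $\N(\S,X)$ be the number of
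$\ell$-sets $\L\subset[t]\setminus\S$ such that
\begin{equation}\label{cover}
\bigcap_{j\in\L}\x(j)\subseteq\bigcup_{j\in\S}\x(j).
\end{equation}
We say that $\S$ {\em covers} these sets $\L$. The set $\S$ is {\em bad} if $\N(\S,X)\ge1$, and
{\em good} otherwise. The {\em error probability} $\epsilon(X)$ is the fraction of bad sets among
all $s$-subsets of $[t]$.

\textbf{Definition 2.}\quad Let $\epsilon(s,\ell,R,N)$ be the least error probability of an
$(N,R)$-code. The {\em capacity} of almost cover-free $(s,\ell)$-codes is
$$
C(s,\ell)\eq\sup\left\{R:\ \limsup_{N\to\infty}\frac{-\log\epsilon(s,\ell,R,N)}{N}>0\right\}.
$$

Codes with $\epsilon(X)=0$ are the ordinary cover-free codes~\cite{ks,mp,dvmt}. In the key
distribution model of~\cite{mp}, rows are keys and columns are users. There $\epsilon(X)$ is the
probability that a random coalition of $s$ users holds all the common keys of some group of $\ell$
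other users. In the nonadaptive search for $s$ defective complexes of size $\ell$, a code with small
$\epsilon(X)$ allows one to identify almost every superset by examining the $\ell$-sets one at a
time~\cite{dvps}.

\subsection{Known Bounds on $C(s,\ell)$}
Put
\begin{equation}\label{Omega}
\Omega(s,\ell)\eq\max_{0\le p\le1}p^\ell(1-p)^s=\frac{s^s\ell^\ell}{(s+\ell)^{s+\ell}},\qquad
C_0(s,\ell)\eq\frac{\log e}{\ell}\,\Omega(s,\ell).
\end{equation}
If the entries of $X$ are independent and equal to $1$ with probability $\ell/(s+\ell)$, then the mean
of $\epsilon(X)$ is at most $t^\ell(1-\Omega(s,\ell))^N$. This gives the standard bound

\textbf{Proposition 1.}\quad {\em For all $s,\ell\ge1$ we have $C(s,\ell)\ge C_0(s,\ell)$.}

The main theorem of~\cite{dvps} is a random coding bound for the constant weight ensemble. For fixed
$\ell\ge2$ and $s\to\infty$, its asymptotic form coincides with that of $C_0(s,\ell)$. The upper bound
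of~\cite{dvps} is $1/(s\ell)$. Polyanskii~\cite{pol} found an upper bound of the correct order in $s$.
For fixed $\ell\ge2$ and $s\to\infty$, these results read
\begin{equation}\label{known}
\frac{\ell^{\ell-1}\log e}{e^\ell s^\ell}\,(1+o(1))\le C(s,\ell)\le
\frac{\ell^{\ell}}{e^{\ell-1}s^\ell}\,(1+o(1)).
\end{equation}
We know of no later upper bound. The two sides of~\eqref{known} differ by the factor
$(e\ln2)\,\ell$.

This factor has a clear origin. The lower bound pays for all $t^\ell$ choices of $\L$. The usual way
to obtain upper bounds for cover-free codes is {\em shortening} (see~\cite{dvmt,leb}). One fixes
$\ell-1$ members of $\L$ and keeps the rows in their conjunction, after which only $t$ choices of $\L$
are left. So the question is whether a structured code can avoid the union bound, or whether all $\ell$
members of $\L$ can be varied at once in a converse.

\subsection{Upper Bounds on $C(s,\ell)$}
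For an integer $k$, $1\le k\le\min\{s,\ell\}$, define
\begin{equation}\label{fk}
f_k(p)\eq\frac{p^{\ell-k}(1-p)^{s-k}\,h(p^k)}{\lfloor(k+1)^2/4\rfloor},\qquad
\rho_k(X)\eq\frac1N\sum_{i=1}^Nf_k(p_i).
\end{equation}
The parameter $k$ is the number of members of $\L$ that are varied. Our main result, proved in
Section~\ref{PT1}, applies to an arbitrary code.

\textbf{Theorem 1.} (Covering by a random $s$-set.)\quad
{\em Fix integers $s,\ell,k$ with $1\le k\le\min\{s,\ell\}$ and numbers $0<r<R$. There is a sequence
$\delta_N\to0$ with the following property. For every $(N,R)$-code $X$, the fraction of $s$-sets $\S$
satisfying
\begin{equation}\label{many}
\N(\S,X)\ge t^\ell\,2^{-N\left(\lceil k/2\rceil r+\delta_N\right)}
\end{equation}
is at least $1-\rho_k(X)/r-\delta_N$. Consequently,}
\begin{equation}\label{main}
C(s,\ell)\le\overline{C}_k(s,\ell)\eq\max_{0\le p\le1}f_k(p).
\end{equation}

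Theorem 1 shows more than~\eqref{main}. At any rate $R>\overline{C}_k(s,\ell)$, a fraction of the
$s$-sets that is bounded away from zero cover more than $t^{\lfloor\ell/2\rfloor}$ sets $\L$ each.
Hence the bound remains valid if the error is only required to tend to zero, and even if a list of
$t^{\lfloor\ell/2\rfloor}$ covered sets is tolerated.

In Section~\ref{PT2} we compare the upper and lower bounds.

\textbf{Theorem 2.} (Comparison with random coding.)\quad {\em Let $s,\ell\ge2$.}\\
{\bf Claim 1.}\quad {\em If $s\ge\ell^2$, then
\begin{equation}\label{log}
C_0(s,\ell)\le C(s,\ell)\le16\left(\ln\frac s\ell+2\right)C_0(s,\ell),
\end{equation}
and the constant $16$ can be replaced by $4+o(1)$ as $s/\ell^2\to\infty$. If $\ell\le s\le\ell^2$, then}
\begin{equation}\label{mid}
C(s,\ell)\le\frac{30\,\ell^2}{s}\left(\ln\frac{s+\ell}{\ell}+2\right)C_0(s,\ell).
\end{equation}
{\bf Claim 2.}\quad {\em For all $s,\ell\ge2$,}
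\begin{equation}\label{short}
C(s,\ell)\le\frac1s\max_{0\le p\le1}p^{\ell-1}h\big((1-p)^s\big)
\le\left(1+\frac{\ell}{s-1}\right)\left(\ell+\frac e2\right)C_0(s,\ell).
\end{equation}

Claim 2 is obtained by shortening and is included for comparison. Substituting $p=\ell/(s+\ell)$ shows
that the middle term of~\eqref{short} is never smaller than $\ell\,C_0(s,\ell)$. Claim 1 passes this
barrier. For instance, if $\ell=\lfloor s^\alpha\rfloor$ with $0<\alpha\le1/2$, it reduces the gap
between the bounds from a power of $s$ to $O(\log s)$.

We do not determine $C(s,\ell)$ exactly, and we do not know whether the logarithm in~\eqref{log} can be
removed. For fixed $\ell$ and $s\to\infty$, Claim 1 is weaker than~\eqref{known}. In that regime we
only reduce the ratio of the bounds from $(e\ln2)\,\ell$ to $\ell+e/2$, by Claim 2.

\subsection{Codes with Sparse Rows}
A bound on the row densities limits the size of a test, or the number of users who share a key. When
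the rows are sparse enough, Theorem 1 is tight up to an absolute constant.

\textbf{Definition 3.}\quad For $0<Q<1$, let $C(s,\ell;Q)$ be the supremum of the rates $R$ for which
there is a sequence of $(N,R)$-codes, $N\to\infty$, with $\max_ip_i\le Q+o(1)$ and with error
probability exponentially small in $N$.

In Section~\ref{PT3} we prove

\textbf{Theorem 3.} (Capacity for sparse rows.)\quad
{\em Let $s\ge\ell\ge1$, and let $q>s+2$ be a prime power. Then
\begin{equation}\label{sparse}
\frac{\log\big(q/(s+2)\big)}{\ell\,q^\ell}\le C(s,\ell;1/q)\le\frac{4\log q}{\ell\,q^\ell}.
\end{equation}
For $q\ge(s+2)^2$ the two sides differ by a factor of at most $8$.}

In particular, the function $f_\ell(p)$ in Theorem 1 has the right order $p^\ell\log(1/p)/\ell$ as
$p\to0$, including both the logarithm and the factor $1/\ell$.

\subsection{Method of Proof}
Take $\ell$ random codewords and $s-k$ random members of $\S$. Split the part of the conjunction which
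is still uncovered into pieces. If a piece does not determine a codeword containing it, then some other
codeword also contains it and can be added to $\S$. This is the classical argument with own
subsets~\cite{dr,eff,fur}. It produces one bad set, which suffices for ordinary cover-free codes.
It gives no bound on $C(s,\ell)$, because the members of this bad set are dependent.

We restore independence by treating the members of $\L$ in turn. Each new member of $\S$ is a
conditionally independent copy of the current member of $\L$. The condition consists of a piece, the
members of $\S$ chosen so far, and the members of $\L$ not yet treated. The treated members of $\L$ are
left out of the condition. Conditionally independent copies are familiar from~\cite{zy} and from the
proof of the spread lemma in~\cite{mnsz}. We use information densities in the manner of~\cite{han}.

The difficulty is that, under this conditioning, every piece may determine the current codeword. In
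that case we skip the step. A skipped step raises the conditional self-information of every remaining
piece by a large amount, while the other steps essentially do not lower it. Since this
self-information is bounded above, only a limited number of steps can be skipped.

\section{Proof of Theorem 1}\label{PT1}
Fix an $(N,R)$-code $X$ and put
$$
b\eq\lceil k/2\rceil,\qquad \kappa\eq b(k-b+1)=\lfloor(k+1)^2/4\rfloor,\qquad
\tau\eq\lfloor rN\rfloor,\qquad\gamma\eq N^{2/3}\ge1.
$$
All terms $o(1)$ below refer to $N\to\infty$ and are uniform in $X$. All random elements take finitely
many values. For random elements $\xi$ and $\eta$, the symbol $P(\xi\,|\,\eta)$ denotes the random
variable equal to the conditional probability of the observed value of $\xi$ given the observed value
of $\eta$. The three lemmas of this section are proved in the Appendix.

\textbf{Lemma 1.}\quad {\em If $\mu(\cdot\,|\,\eta)$ is any probability distribution depending on
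$\eta$, then}
$$
\Pr\{\mu(\xi\,|\,\eta)>2^\gamma P(\xi\,|\,\eta)\}\le2^{-\gamma}.
$$

\textbf{Lemma 2.}\quad {\em Let $\omega_1,\dots,\omega_N$ be random variables with $\Ex\omega_i^2\le3$,
and let $\omega$ be their sum. There is a nonrandom partition of $[N]$ into sets $I_1,\dots,I_b$,
possibly empty, such that with probability at least $1-3N/\gamma^2$}
\begin{equation}\label{bal}
\sum_{i\in I_j}\omega_i\le\frac{\omega}{b}+\gamma\qquad\text{for all }j\in[b].
\end{equation}

\medskip
\textbf{Step 1. The pieces.}\quad
Let $u_1,\dots,u_\ell,v_{k+1},\dots,v_s$ be independent and uniform on $[t]$. Define the sets of rows
$$
D\eq\{i\in[N]:\ x_i(u_a)=1\text{ for }k<a\le\ell,\ \ x_i(v_a)=0\text{ for }k<a\le s\},
$$
$$
A\eq D\cap\x(u_1)\cap\dots\cap\x(u_k).
$$
Thus $A$ is the part of the conjunction of $\x(u_1),\dots,\x(u_\ell)$ not covered by
$\x(v_{k+1}),\dots,\x(v_s)$. Put
$$
\omega_i\eq\begin{cases}
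-\log p_i^k&\text{if }i\in A,\\
-\log(1-p_i^k)&\text{if }i\in D\setminus A,\\
0&\text{if }i\notin D,
\end{cases}
\qquad\qquad\omega\eq\sum_{i=1}^N\omega_i.
$$
These variables are finite and nonnegative. Row $i$ lies in $D$ with probability
$p_i^{\ell-k}(1-p_i)^{s-k}$, and given this, it lies in $A$ with probability $p_i^k$. Therefore
\begin{equation}\label{mean}
\Ex\omega=\kappa N\rho_k(X).
\end{equation}
Since $y\log^2y<3/2$ for $0<y\le1$, we have $\Ex\omega_i^2\le3$. Fix a partition given by Lemma 2, and
call the random sets $A_j\eq A\cap I_j$, $j\in[b]$, the {\em pieces}.

\medskip
\textbf{Step 2. The resampling procedure.}\quad
We construct $v_1,\dots,v_k$ in $k$ rounds. The following notation is used:
\begin{align*}
G_a&\eq(v_1,\dots,v_a,\ u_{a+1},\dots,u_\ell,\ v_{k+1},\dots,v_s),&&0\le a\le k,\\
F_a&\eq(v_1,\dots,v_{a-1},\ u_{a+1},\dots,u_\ell,\ v_{k+1},\dots,v_s),&&1\le a\le k,\\
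W_a&\eq(v_1,\dots,v_{a-1},\ u_1,\dots,u_\ell,\ v_{k+1},\dots,v_s),&&1\le a\le k.
\end{align*}
Up to the order of coordinates, $G_{a-1}=(F_a,u_a)$ and $G_a=(F_a,v_a)$. The vector $W_a$ lists all the
indices drawn before round $a$. We also maintain a set $J_a\subseteq[b]$ of the numbers of the untreated
pieces. It is a function of $W_a$, and $J_1\eq[b]$.

At the start of round $a$, the distribution of $W_a$ is already defined. Hence so are the random
variables
\begin{equation}\label{c}
c_a(j)\eq\log\big[\,t\,P(u_a\,|\,F_a,A_j)\,\big],\qquad j\in[b].
\end{equation}
There are two cases.
\begin{itemize}
\item The round is {\em active} if $c_a(j)\le\tau$ for some $j\in J_a$. Let $j_a$ be the least index
minimizing $c_a(j)$ over $J_a$, and put
$$
n_a\eq\big[\lceil c_a(j_a)\rceil\big]^+,\qquad T_a\eq(j_a,n_a,A_{j_a}),\qquad
J_{a+1}\eq J_a\setminus\{j_a\}.
$$
\item Otherwise the round is {\em idle}. Put $n_a\eq0$, $T_a\eq*$ and $J_{a+1}\eq J_a$.
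\end{itemize}
In both cases $n_a\in\{0,\dots,\tau\}$, and $T_a$ is a function of $W_a$. Define the random
distribution
\begin{equation}\label{K}
K_a(w)\eq\Pr\{u_a=w\,|\,F_a,T_a\},\qquad w\in[t].
\end{equation}
Given $W_a$, draw $v_a$ from the distribution $K_a$. This completes round $a$.

By~\eqref{K}, the triples $(F_a,T_a,v_a)$ and $(F_a,T_a,u_a)$ have the same distribution. This has two
consequences. First, $G_a$ is distributed as $G_{a-1}$. By induction, each $G_a$ consists of independent
uniform indices. In particular, $P(u_a\,|\,F_a)=P(v_a\,|\,F_a)=1/t$, and the case $a=k$ shows that
\begin{equation}\label{iid}
v_1,\dots,v_s\ \text{ are independent and uniform on }[t].
\end{equation}
Second, the piece recorded in $T_a$ in an active round is always contained in $\x(u_a)$. Hence it is
contained in $\x(v_a)$ with probability $1$. Therefore
\begin{equation}\label{done}
J_{k+1}=\emptyset\quad\Longrightarrow\quad
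\bigcap_{a=1}^\ell\x(u_a)\subseteq\bigcup_{a=1}^s\x(v_a).
\end{equation}

The next lemma says that the choice of the piece reveals little additional information about $u_a$.

\textbf{Lemma 3.}\quad {\em For each $a\in[k]$, with probability at least
$1-(b(\tau+1)+1)2^{-\gamma}$,}
\begin{equation}\label{flat}
\max_{w\in[t]}K_a(w)\le\frac{2^{n_a+\gamma}}{t}.
\end{equation}

\medskip
\textbf{Step 3. Bounding the number of idle rounds.}\quad
In analogy with~\eqref{c}, put
$$
d_a(j)\eq\log\big[\,t\,P(v_a\,|\,F_a,A_j)\,\big].
$$
As $u_a$ and $v_a$ are uniform given $F_a$, the Bayes formula gives
$$
c_a(j)=\log\frac{P(A_j\,|\,G_{a-1})}{P(A_j\,|\,F_a)},\qquad
d_a(j)=\log\frac{P(A_j\,|\,G_a)}{P(A_j\,|\,F_a)}.
$$
The piece $A_j$ is a function of $G_0$, so $P(A_j\,|\,G_0)=1$. Summing over the rounds, we obtain
\begin{equation}\label{tel}
\sum_{a=1}^k\big(c_a(j)-d_a(j)\big)=-\log P(A_j\,|\,G_k),\qquad j\in[b].
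\end{equation}

For fixed $a\in[k]$ and $j\in[b]$, each of the following inequalities fails with probability at most
$2^{-\gamma}$:
\begin{align}
c_a(j)&\ge-\gamma,\label{e1}\\
d_a(j)&\le\log\big[\,tK_a(v_a)\,\big]+\gamma,\label{e2}\\
-\log P(A_j\,|\,G_k)&\le\sum_{i\in I_j}\omega_i+\gamma.\label{e3}
\end{align}
All three follow from Lemma 1. For~\eqref{e1}, take $\xi=u_a$, $\eta=(F_a,A_j)$ and the uniform
distribution $\mu$. For~\eqref{e2}, take $\xi=v_a$, $\eta=W_a$ and
$\mu(w\,|\,\eta)=\Pr\{v_a=w\,|\,F_a,A_j\}$. This is allowed because $(F_a,A_j)$ is a function of $W_a$,
and we have $P(v_a\,|\,W_a)=K_a(v_a)$. For~\eqref{e3}, take $\xi=A_j$ and $\eta=G_k$, note that $G_k$
determines $D$, and put
$$
\mu(B\,|\,\eta)=\prod_{i\in B}p_i^k\prod_{i\in(D\cap I_j)\setminus B}(1-p_i^k),\qquad
B\subseteq D\cap I_j.
$$

Let $\mathcal T$ be the event that \eqref{bal}, \eqref{flat} and \eqref{e1}--\eqref{e3} hold for all
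$a$ and $j$. Then $\Pr\{\mathcal T\}=1-o(1)$.

Suppose that $\mathcal T$ occurs and that some $j$ belongs to $J_{k+1}$. Then $j\in J_a$ for every $a$.
By \eqref{flat} and \eqref{e2}, we have $d_a(j)\le n_a+2\gamma$ in every round. In an active round, the
minimality of $c_a(j_a)$ and \eqref{e1} give $n_a\le[c_a(j)+1]^+\le c_a(j)+\gamma$. In an idle round,
$c_a(j)>\tau$ and $n_a=0$. Thus
$$
c_a(j)-d_a(j)\ge\begin{cases}
-3\gamma&\text{if round $a$ is active},\\
\tau-2\gamma&\text{if round $a$ is idle}.
\end{cases}
$$
Each active round removes one index, and $j$ is never removed. So there are at most $b-1$ active rounds
and at least $k-b+1$ idle ones. Now \eqref{tel}, \eqref{e3} and \eqref{bal} yield
$$
(k-b+1)\tau-3k\gamma\le-\log P(A_j\,|\,G_k)\le\frac\omega b+2\gamma,
$$
that is,
$$
\omega\ge\kappa\tau-b(3k+2)\gamma=\kappa N(r-o(1)).
$$
By the Markov inequality, \eqref{mean} and the bound $\rho_k(X)\le1$, we conclude that
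\begin{equation}\label{fail}
\Pr\{J_{k+1}\ne\emptyset\}\le\frac{\rho_k(X)}{r}+o(1).
\end{equation}

\medskip
\textbf{Step 4. The indices are distinct.}\quad
The coordinates of $G_0$ are distinct with probability $1-o(1)$. By~\eqref{iid}, so are
$v_1,\dots,v_s$. It remains to compare $v_1,\dots,v_k$ with $u_1,\dots,u_\ell$. The event~\eqref{flat}
is determined by $W_a$, and on this event
$$
\Pr\big\{v_a\in\{u_1,\dots,u_\ell\}\,\big|\,W_a\big\}\le\frac{\ell\,2^{\tau+\gamma}}{t}=o(1),
$$
because $r<R$. Let $\mathcal E$ be the event that $\mathcal T$ occurs, $J_{k+1}=\emptyset$, and all
$s+\ell$ indices are distinct. Using~\eqref{fail}, we get
\begin{equation}\label{succ}
\Pr\{\mathcal E\}\ge1-\frac{\rho_k(X)}{r}-o(1).
\end{equation}
By~\eqref{done}, on $\mathcal E$ the set $\{v_1,\dots,v_s\}$ covers the set $\{u_1,\dots,u_\ell\}$.

\medskip
\textbf{Step 5. Counting the covered sets.}\quad
An outcome of the construction is a value of $(u_1,\dots,u_\ell,v_1,\dots,v_s)$ having positive
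probability. There are at most $b$ active rounds, so $n_1+\dots+n_k\le b\tau$. By~\eqref{flat}, each
outcome in $\mathcal E$ has probability
$$
t^{-(\ell+s-k)}\prod_{a=1}^kK_a(v_a)\le t^{-\ell-s}\,2^{b\tau+k\gamma}.
$$
Call an $s$-set $\S$ {\em poor} if $\ell!\,\N(\S,X)<t^\ell2^{-b\tau-(k+1)\gamma}$. The event
$\mathcal E$ contains at most $t^{s+\ell}2^{-b\tau-(k+1)\gamma}$ outcomes in which $\{v_1,\dots,v_s\}$
is poor. Their total probability is at most $2^{-\gamma}$. By~\eqref{iid}, the fraction of $s$-sets
which are not poor is therefore at least $\Pr\{\mathcal E\}-2^{-\gamma}$. These sets
satisfy~\eqref{many} for a suitable $\delta_N\to0$. Together with~\eqref{succ}, this proves the first
assertion.

Finally, let $R>\overline C_k(s,\ell)$, and choose $r$ strictly between these two numbers. Every set
satisfying~\eqref{many} is bad, and $\rho_k(X)\le\overline C_k(s,\ell)$. Hence
$$
\liminf_{N\to\infty}\epsilon(s,\ell,R,N)\ge1-\overline C_k(s,\ell)/r>0,
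$$
which gives~\eqref{main}. $\qquad\square$

\section{Proof of Theorem 2}\label{PT2}
We use the elementary inequalities
\begin{equation}\label{elem}
h(y)\le y\log\frac ey,\qquad\lfloor(k+1)^2/4\rfloor\ge\frac{k(k+2)}{4}.
\end{equation}

\textbf{Proof of Claim 1.}\quad
Let $1\le k\le\ell$ and $m\eq s-k\ge1$. By~\eqref{elem}, for $0<p\le1$,
$$
f_k(p)\le\frac{4\log e}{k+2}\;p^\ell(1-p)^m\left(\ln\frac1p+1\right).
$$
Put $p_*\eq\ell/(m+\ell)$ and write $p=yp_*$. Since $ye^{1-y}\le1$,
$$
p^\ell(1-p)^m=\Omega(m,\ell)\,y^\ell\left(1-\frac{\ell(y-1)}{m}\right)^m
\le\Omega(m,\ell)\,(ye^{1-y})^\ell\le\Omega(m,\ell)\,ye^{1-y}.
$$
Also $ye^{1-y}\ln(1/y)\le1$ for all $y>0$. It follows that
$$
p^\ell(1-p)^m\left(\ln\frac1p+1\right)\le\Omega(m,\ell)\left(\ln\frac1{p_*}+2\right).
$$
Substituting $p_*$ into the definition of $\Omega(s,\ell)$ gives
\begin{equation}\label{shift}
\Omega(s-k,\ell)\le\left(1+\frac{\ell}{s-k}\right)^k\Omega(s,\ell).
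\end{equation}
Now Theorem 1 implies
\begin{equation}\label{gen}
\frac{C(s,\ell)}{C_0(s,\ell)}\le\frac{4\ell}{k+2}\left(1+\frac{\ell}{s-k}\right)^k
\left(\ln\frac{s+\ell-k}{\ell}+2\right).
\end{equation}

For $s\ge\ell^2$, take $k=\ell$. The second factor in~\eqref{gen} is at most
$(1+1/(\ell-1))^\ell\le4$, and it tends to $1$ as $s/\ell^2\to\infty$. With Proposition 1, this
proves~\eqref{log} and its refinement.

For $\ell\le s\le\ell^2$, take $k=\lfloor s/\ell\rfloor$. Then $k+2\ge s/\ell$ and
$s-k\ge k(\ell-1)$. So the first factor is at most $4\ell^2/s$, and the second is at most
$e^{\ell/(\ell-1)}\le e^2$. As $4e^2<30$, we obtain~\eqref{mid}. $\qquad\square$

\medskip
\textbf{Proof of Claim 2.}\quad
Let $X$ be an $(N,R)$-code. Let $u=(u_1,\dots,u_{\ell-1})$ and $v=(v_1,\dots,v_s)$ consist of
independent uniform indices, and put
$$
D\eq\bigcap_{a=1}^{\ell-1}\x(u_a),\qquad\z\eq D\cap\bigcup_{a=1}^s\x(v_a).
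$$
With probability at least $1-\epsilon(X)-o(1)$, all the indices are distinct and the set
$\{v_1,\dots,v_s\}$ is good. In that case this set consists exactly of those
$j\notin\{u_1,\dots,u_{\ell-1}\}$ for which $\x(j)\cap D\subseteq\z$. Thus it is determined by
$(u,\z)$. Writing $H$ for the Shannon entropy and using the Fano inequality, we get
\begin{multline*}
s\log t=H(v\,|\,u)\le H(\z\,|\,u)+H(v\,|\,u,\z)\le\\
\le\sum_{i=1}^Np_i^{\ell-1}h\big((1-p_i)^s\big)+1+\log s!+(\epsilon(X)+o(1))\,s\log t.
\end{multline*}
This gives the first inequality in~\eqref{short}. Next, \eqref{elem} and $-\ln(1-p)\le p/(1-p)$ imply
$$
\frac1s\,p^{\ell-1}h\big((1-p)^s\big)\le\left(\Omega(s-1,\ell)+\frac{\Omega(s,\ell-1)}{s}\right)\log e.
$$
The second inequality in~\eqref{short} now follows from~\eqref{shift} with $k=1$ and from
$$
\frac{\Omega(s,\ell-1)}{\Omega(s,\ell)}=\frac{s+\ell}{\ell}\left(1-\frac1\ell\right)^{\ell-1}
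\left(1+\frac1{s+\ell-1}\right)^{s+\ell-1}\le\frac{s+\ell}{\ell}\cdot\frac e2.\qquad\square
$$

\section{Proof of Theorem 3}\label{PT3}
\textbf{Upper bound.}\quad
Suppose that $\max_ip_i\le1/q+o(1)$. The function $h$ increases on $[0,1/2]$, so \eqref{fk}
and~\eqref{elem} give
$$
\rho_\ell(X)\le\frac{4\,h(q^{-\ell})}{\ell(\ell+2)}+o(1)
\le\frac{4(\ell\log q+\log e)}{\ell(\ell+2)\,q^\ell}+o(1)\le\frac{4\log q}{\ell\,q^\ell}+o(1).
$$
By Theorem 1 with $k=\ell$, the error probability is bounded away from zero at every rate
$R>4\log q/(\ell q^\ell)$.

\medskip
\textbf{Lower bound.}\quad
We concatenate a random outer code with the point--hyperplane incidence matrix of an affine space.
Concatenation goes back to~\cite{ks}, and the use of incidence structures as key distribution patterns
to~\cite{mp}. Let $N=nq^\ell$ and $t=\lceil2^{RN}\rceil$. Index the rows by the pairs
$(m,y)\in[n]\times\mathbb F_q^\ell$. For all $m\in[n]$ and $j\in[t]$, choose
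$\alpha_{mj}\in\mathbb F_q^\ell$ and $\beta_{mj}\in\mathbb F_q$ independently and uniformly. Put
$$
x_{(m,y)}(j)=1\quad\Longleftrightarrow\quad\langle\alpha_{mj},y\rangle=\beta_{mj}.
$$

Fix $m$ and disjoint sets $\S$, $\L$ of sizes $s$ and $\ell$. The vectors $\alpha_{mj}$, $j\in\L$, are
linearly dependent with probability at most $q^{-1}+\dots+q^{-\ell}\le2/q$. If they are independent,
the corresponding hyperplanes meet in one point. Each member of $\S$ contains this point with
probability $1/q$. Hence~\eqref{cover} holds in the $m$-th block of rows with probability at most
$(s+2)/q$. The blocks are independent, so
$$
\Ex\epsilon(X)\le t^\ell\left(\frac{s+2}{q}\right)^n.
$$
This is exponentially small in $N$ for every $R>0$ below the left-hand side of~\eqref{sparse}.

The entries of a fixed row are independent and have mean $1/q$. By the Chebyshev inequality,
$$
\Pr\{\max_ip_i>1/q+1/N\}\le N^3/t=o(1).
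$$
By the Markov inequality, $\epsilon(X)$ is at most twice its mean with probability at least $1/2$.
So for all large $n$ some code has both exponentially small error and $\max_ip_i\le1/q+1/N$. This
proves~\eqref{sparse}. If $q\ge(s+2)^2$, then $\log(q/(s+2))\ge\frac12\log q$, which gives the last
assertion. $\qquad\square$

\section{Appendix}

\textbf{Proof of Lemma 1.}\quad
Given $\eta$, the mean of the ratio $\mu(\xi\,|\,\eta)/P(\xi\,|\,\eta)$ equals the $\mu$-measure of the
conditional support of $\xi$. Hence it is at most $1$, and the Markov inequality applies.
$\qquad\square$

\medskip
\textbf{Proof of Lemma 2.}\quad
Put each $i\in[N]$ into one of the sets $I_1,\dots,I_b$ uniformly at random, independently of
everything else. Let $\Delta_j\eq\sum_{i\in I_j}\omega_i-\omega/b$. Given $\omega_1,\dots,\omega_N$,
the variable $\Delta_j$ has mean $0$ and variance at most $b^{-1}\sum_i\omega_i^2$. Thus
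$\Ex\sum_j\Delta_j^2\le3N$, and the same inequality holds for at least one fixed partition. For that
partition,
$$
\Pr\{\max_j\Delta_j>\gamma\}\le3N/\gamma^2.\qquad\square
$$

\medskip
\textbf{Proof of Lemma 3.}\quad
Define the {\em label} $\sigma_a$ of round $a$ to be $(j_a,n_a)$ if the round is active, and $*$ if it
is idle. There are at most $b(\tau+1)+1$ labels.

Fix a label $\sigma=(j,n)$ and put $\pi_\sigma\eq\Pr\{\sigma_a=\sigma\,|\,F_a,A_j\}$. On the event
$\{\sigma_a=\sigma\}$ we have $T_a=(j,n,A_j)$, and therefore
$$
K_a(w)=\frac{\Pr\{u_a=w,\ \sigma_a=\sigma\,|\,F_a,A_j\}}{\pi_\sigma}.
$$
Suppose that the numerator is positive. Then some outcome with the given values of $F_a$ and $A_j$ has
$u_a=w$ and label $\sigma$. For that outcome $c_a(j)\le n$, which by~\eqref{c} means that
$\Pr\{u_a=w\,|\,F_a,A_j\}\le2^n/t$. Consequently, on the event $\{\sigma_a=\sigma\}$,
\begin{equation}\label{lab}
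\max_{w\in[t]}K_a(w)\le\frac{2^{n_a}}{t\,\pi_\sigma}.
\end{equation}

For $\sigma=*$, put $\pi_\sigma\eq\Pr\{\sigma_a=*\,|\,F_a\}$. Since $u_a$ is uniform given $F_a$,
inequality~\eqref{lab} also holds on the event $\{\sigma_a=*\}$, where $n_a=0$.

Thus \eqref{flat} can fail only if $\sigma_a=\sigma$ and $\pi_\sigma<2^{-\gamma}$ for some label
$\sigma$. For each fixed $\sigma$,
$$
\Pr\{\sigma_a=\sigma,\ \pi_\sigma<2^{-\gamma}\}
=\Ex\big[\pi_\sigma\,\mathbf 1\{\pi_\sigma<2^{-\gamma}\}\big]\le2^{-\gamma}.
$$
Summation over the labels completes the proof. $\qquad\square$

\end{document}
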